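\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newproof{proof}{Proof}
\newcommand{\B}{\mathcal{B}^{[2]}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Largest Coefficients in the Facets of the QAP-Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The QAP-polytope $\B$ has one vertex for each $n\times n$ permutation matrix, whose coordinates are the
pairwise products of the entries of that matrix. Aurora and Mehta gave a general valid inequality for $\B$,
with integer parameters $n_{ij}$, which covers their own facets and the earlier ones. All those facets have
$n_{ij}\in\{0,\pm1\}$. We determine asymptotically how large the parameters may have to be. For $n\geq4$,
every facet that is an instance of the general inequality can be obtained with $|n_{ij}|\leq n^{n^2/2}$,
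and for large $n$ we construct one that needs a parameter of magnitude $n^{(1/2-o(1))n^2}$. When these facets
are written as linear inequalities with integer coefficients, the largest coefficient needed is
$n^{(1+o(1))n^2}$. We also determine the same quantity over all the facets of $\B$. It is $n^{(1/2+o(1))n^4}$.
\end{abstract}

\maketitle

\section{Introduction}

For $\sigma\in S_n$ let $P_\sigma$ be its permutation matrix and let $P^{[2]}_\sigma$ be the $n^2\times n^2$
matrix with entries $(P_\sigma)_{ij}(P_\sigma)_{kl}$. The convex hull $\B$ of the matrices $P^{[2]}_\sigma$
is the QAP-polytope, also called the second-order Birkhoff polytope. Solving a quadratic assignment problem
amounts to minimizing a linear function over it.

Aurora and Mehta \cite{AM} observed that for any integers $n_{ij}$ and $\beta$, every $Y\in\B$ satisfies
\begin{equation}\label{gen}
\sum_{ijkl}n_{ij}n_{kl}Y_{ij,kl}-(2\beta-1)\sum_{ij}n_{ij}Y_{ij,ij}+\beta^2-\beta\geq0 .
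\end{equation}
They found exponentially many facets of this form and showed that the earlier facets of \cite{JK,K} have the
same form. Aurora and Tiwary \cite{AT} added another family. All these facets have $n_{ij}\in\{0,\pm1\}$,
although (\ref{gen}) allows arbitrary integers. We ask how much of this freedom is needed, and how far the
other facets of $\B$ go beyond it.

A facet has many defining inequalities because $\B$ is not full dimensional, so we always measure the best one.
The {\em size} of a facet is the least $H$ such that it is defined by a linear inequality whose coefficients,
including the constant term, are integers of absolute value at most $H$. If a facet is defined by some instance
of (\ref{gen}), then its {\em height} is the least value of $\max|n_{ij}|$ over all such instances.
Let $\mathrm{ht}(n)$ be the largest height of a facet of the form (\ref{gen}), and let $\mathrm{sz}(n)$ be the
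largest size of any facet. We will prove that, for an absolute constant $C$ and all sufficiently large $n$,
\[
\frac{n^{n^2/2}}{(\log n)^{Cn^2}}\leq \mathrm{ht}(n)\leq n^{n^2/2}
\qquad\text{and}\qquad
\frac{n^{n^4/2}}{(\log n)^{Cn^4}}\leq \mathrm{sz}(n)\leq n^{n^4/2}.
\]
The upper bounds come from Cramer's rule. Our main contribution is the two lower bounds
(Theorems \ref{main1} and \ref{main2}). The facet behind the first is explicit. The facet behind the second is
shown to exist among those that contain an explicit face. Both constructions need $n$ to be very large, and they
say nothing about instances of practical size. All logarithms are to base $2$.

\section{Quadratic Functions on the Vertices of $\B$}

A {\em cell} is a pair $a=(i,j)\in[n]\times[n]$, with row $i$ and column $j$. A {\em matching} is a set of cells
in distinct rows and distinct columns. We identify a permutation with its matrix and with its set of cells, and
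we write $x_a$ for the function $\sigma\mapsto(P_\sigma)_a$. For a function $G$ on cells, a matrix $u$ and a set
of cells $M$, we put $G(u)=\sum_aG(a)u_a$ and $G(M)=\sum_{a\in M}G(a)$.

A function on $S_n$ is {\em affine} if it has the form $c+\sum_aG(a)x_a$, and {\em quadratic} if it has the form
\begin{equation}\label{quad}
f=c+\sum_{a,b}C_{ab}x_ax_b .
\end{equation}
Affine functions are quadratic since $x_a^2=x_a$. The valid inequalities of $\B$ correspond to the non-negative
quadratic functions. Such a function defines a facet if and only if the quadratic functions that vanish on its
zero set form a one-dimensional space of functions on $S_n$. Inequality (\ref{gen}) corresponds to
$\ell(\ell-1)$, where $\ell=\sum n_{ij}x_{ij}-\beta+1$.

\subsection{Switches and Moves}

Let $E_{ij}$ denote the matrix units. For $i\neq k$ and $j\neq l$, the matrix
$[i,k;j,l]=E_{ij}+E_{kl}-E_{il}-E_{kj}$ is called a {\em switch}. Adding it to a permutation that contains its two
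negative cells performs a transposition. Two sets of cells are {\em separated} if no row and no column meets both.
Two matrices are separated if their supports are.

Associate with (\ref{quad}) the symmetric bilinear form $F(u,v)=\sum C_{ab}(u_av_b+v_au_b)$. Whenever the four
arguments below are permutations, we have
\begin{equation}\label{diff}
f(\sigma+u+v)-f(\sigma+u)-f(\sigma+v)+f(\sigma)=F(u,v).
\end{equation}
Second differences of this kind are also used in \cite[Lemma 6]{AT}. For separated switches $s,s'$, equation
(\ref{diff}) shows that $F(s,s')$ depends only on the values of $f$ on $S_n$. Also
$|F(s,s')|\leq32\max|C_{ab}|$. If $f=\ell(\ell-1)$ with $\ell=c+\sum w(a)x_a$, then $F(s,s')=2w(s)w(s')$.
The next lemma is proved in \ref{app-affine}.

\begin{lemma}\label{affine}
Let $n\geq4$. If $F(s,s')=0$ for all separated switches $s,s'$, then $f$ is affine.
\end{lemma}

Both constructions distinguish {\em core} indices from {\em spare} indices. A core cell is one whose row and column
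are both core indices. A {\em move} is a sum of pairwise separated switches $[i,k;j,l]$ in each of which $k$ and $l$
are spare. A matching of core cells is turned into a move by giving each of its cells a spare row and a spare column
of its own. The following lemma (proved in \ref{app-complete}) provides permutations to which moves can be added.

\begin{lemma}\label{complete}
Let an index set be divided into core and spare indices, with at least $2r$ spare indices. Then every matching of
$r$ cells extends to a permutation of this set in which each added cell is of the form $(i,i)$, or lies in a spare
row, or lies in a spare column.
\end{lemma}

\section{A Fast Growing System of Weights}\label{growth}

The source of our large numbers is an idea of H{\aa}stad \cite{H}, developed by Alon and V\~u \cite{AV}. A parity
function takes small values but has a large leading coefficient as a polynomial. In this section we derive the simple
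form of that idea which we need.

Let $m=2^\nu$. A {\em string} is a matching of $m$ cells which are labeled by the subsets $\xi$ of $[\nu]$.
A square array whose side is a multiple of $m$ can be partitioned into strings, by taking the cyclic diagonals of its
$m\times m$ subarrays. For $\alpha\subseteq[\nu]$ define two subsets of a string,
\[
p_\alpha=\{\xi:\ \alpha\subseteq\xi\},\qquad h_\alpha=\{\xi:\ |\alpha\setminus\xi|\text{ is even}\}.
\]
Both contain the cell labeled $[\nu]$, which we call the {\em marker} of the string. The set $p_{[\nu]}$ consists of the
marker alone. Call $\alpha$ {\em large} if $|\alpha|\geq3$. We order the subsets of $[\nu]$ as binary numbers, so that
every set comes after its proper subsets.

\begin{observation}\label{basis}
Identify subsets of a string with their indicator vectors.\\
(i) The vectors $p_\alpha$ form a basis of the lattice $\Z^m$.\\
(ii) If $\alpha$ is large, then $h_\alpha=2^{|\alpha|-1}p_\alpha+\sum_{\gamma\subsetneq\alpha}c_\gamma p_\gamma$, where the
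$c_\gamma$ are integers and $|c_\gamma|\leq2^{|\alpha|-2}$.
\end{observation}

Part (i) holds because the inclusion matrix is triangular with unit diagonal. For part (ii) regard $\xi$ as a $0/1$ vector.
Then $p_\gamma=\prod_{i\in\gamma}\xi_i$, and it suffices to expand
$h_\alpha=\frac12+\frac12\prod_{i\in\alpha}(2\xi_i-1)$.

\begin{lemma}\label{grow}
Let $y_{j+1}=\pm(c_jy_j+\sum_{i<j}c_{ji}y_i)$ for $j=1,\dots,N-1$, where $c_j\geq4$ and $|c_{ji}|\leq c_j/2$.
Then $|y_{j+1}|\geq(c_j/2)|y_j|$ for each such $j$.
\end{lemma}

\begin{proof}
By induction $|y_{i+1}|\geq2|y_i|$ for $i<j$. Hence $\sum_{i<j}|y_i|\leq|y_j|$, and the claim follows from the triangle
inequality. $\Box$
\end{proof}

\section{Facets of $\B$ of Large Height}\label{height}

We begin with the upper bound.

\begin{lemma}\label{up1}
Let $n\geq4$. A facet defined by an instance of (\ref{gen}) has height at most $n^{n^2/2}$ and size at most $4n^{n^2}$.
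\end{lemma}

\begin{proof}
Let the facet be defined by $\ell(\ell-1)$ and let $Z=\{\sigma:\ell(\sigma)\in\{0,1\}\}$. Suppose that a non-zero affine
function $g$ vanishes on $Z$. Each $gx_a$ also vanishes on $Z$, so it is a multiple of $g$. Thus every $x_a$ is constant on the
support of $g$, and this support is a single permutation. Then $g$ has a non-zero second difference along two separated
switches, which is impossible for an affine function. So no such $g$ exists.

The functions $1$ and $x_{ij}$ with $i,j<n$ form a basis of the affine functions. Their number is $d=(n-1)^2+1$, and $\ell$ has
integer coordinates in this basis. These coordinates give an instance of (\ref{gen}) for the same facet. By the previous paragraph
they solve a non-singular system of $d$ equations of the form $\ell(\sigma)=0$ or $\ell(\sigma)=1$. Each row of the augmented
matrix is a $0/1$ vector with at most $n+1$ ones. By Cramer's rule and Hadamard's inequality, each coordinate has absolute value
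at most $(n+1)^{d/2}\leq n^{n^2/2}$. Expanding $\ell(\ell-1)$ gives the bound on the size. $\Box$
\end{proof}

For a matching lower bound, almost every cell must contribute a factor of about $\sqrt n$ to the largest weight. Section \ref{growth}
achieves this. The difficulty is to obtain a facet, because pairs of relations among the weights must then be realized in one
permutation, even when they compete for the same rows. Keeping several copies of each cell would lose a constant factor in the exponent.
Instead we encode the weights with a product of parity checks \cite{E}. Such a code has small redundancy, and yet each symbol can be
recovered from many disjoint sets of other symbols. This property is familiar from locally recoverable codes \cite{TB}.

\subsection{The Weights}

In the rest of this section $n$ is sufficiently large and $t=600$. Let $m=2^\nu$ be the largest power of two not exceeding
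$n/(\log n)^t$, and let $K$ be the largest integer with $(K+1)^tm\leq n$. Then $K=\Theta(\log n)$ and $K^tm=(1-O(1/\log n))n$.
Identify $K^tm$ indices with $\Z_K^t\times[m]$ and take them as the core. The remaining indices are spare. There are at least
$K^{t-1}m\geq16K^2m$ of them.

We call $\Z_K^t$ the {\em grid} and its coordinates {\em directions}. A {\em line} or a {\em plane} is a subset of the grid obtained by
fixing all the coordinates except one or two, respectively. The core cells fall into $m\times m$ {\em blocks} indexed by pairs $(z,z')$
of grid points. The translate of $a=((z,i),(z',j))$ by $\delta\in\Z_K^t$ is $a+\delta=((z+\delta,i),(z'+\delta,j))$.
Note that the translates of a cell form a matching.

Call the block $(z,z')$ {\em free} if $z\neq z'$ and no coordinate of $z$ is zero. Partition each free block into strings and put
all these strings in some order. List the pairs (string, large $\alpha$) lexicographically. Let $p_j$ and $h_j$, for $1\leq j\leq N$, be the sets
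$p_\alpha$ and $h_\alpha$ of the $j$-th pair. Define the weight $w(a)$ of each cell by the following rules.

\begin{enumerate}
\item[(W1)] $w$ is zero on spare rows, on spare columns and on the blocks $(z,z)$.
\item[(W2)] In each string of a free block, $w(p_\alpha)=0$ if $\alpha$ is not large. Further, $w(p_1)=1$ and $w(p_{j+1})=w(h_j)$ for $j<N$.
\item[(W3)] $\sum_{c\in\Z_K}w(a+ce_i)=0$ for every core cell $a$ and every direction $i$, where $e_i$ is the $i$-th unit vector.
\end{enumerate}

By Observation \ref{basis}, rule (W2) determines unique integer weights on the free blocks. Next, any function on $(\Z_K\setminus\{0\})^t$ has a
unique extension to the grid with zero sum on every line. Its value at a point with $r$ zero coordinates is $(-1)^r$ times the sum over all the points
obtained by making these coordinates non-zero. Applying this to the translates of each cell, we see that the three rules determine a unique integer
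function $w$.

Let $W=|w(p_N)|$. The set $p_N$ is a single cell. Lemma \ref{grow} applies to $y_j=w(p_j)$, and $\sum_{\alpha\text{ large}}(|\alpha|-2)\geq m(\nu/2-2)$.
The free blocks contain $(K-1)^t(K^t-1)m^2$ cells. Therefore
\begin{equation}\label{W}
\log W\geq(K-1)^t(K^t-1)m^2(\nu/2-2)-\nu=\tfrac12n^2\log n-O(n^2\log\log n).
\end{equation}

Put $\ell=\sum w(a)x_a$. We will show that $\ell(\ell-1)$ defines a facet. It is the instance of (\ref{gen}) with $n_{ij}=w(i,j)$ and $\beta=1$.

\subsection{The Facet}

Let $M$ be a matching inside one block and let $I$ be a set of directions. Let $M^I$ be the union of the translates $M+\delta$ over all $\delta$ whose
support is exactly $I$. It is a matching, and repeated use of (W3) gives
\begin{equation}\label{copy}
w(M^I)=(-1)^{|I|}w(M).
\end{equation}
For a single cell we write $a^I$. A set of core cells {\em avoids} a subset $X$ of the grid if it meets only blocks $(z,z')$ with $z,z'\notin X$.
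A set of cells, or a matrix with that support, has {\em width} at most $r$ if there is a union $X$ of $r$ planes such that all the core rows and core
columns that it meets belong to $X\times[m]$. A switch has width at most $4$. If $|I|\leq2$, then $M^I$ has width at most $2$ and at most $K^2|M|$ cells.

\begin{lemma}\label{avoid}
Let $X$ be a union of $r$ planes.

(1) For each grid point $z$ there is a set of at most $3r$ directions, including the directions of these planes, such that $z+\delta\notin X$ for every
non-zero $\delta$ that vanishes in all the directions of the set.

(2) Let $M_1,\dots,M_k$ be matchings, each inside one block, and let $6(r+2k)+2\leq t$. Then there are sets $I_1,\dots,I_k$, each of a prescribed
cardinality $1$ or $2$, such that the matchings $M_j^{I_j}$ avoid $X$ and are pairwise separated.
\end{lemma}

\begin{proof}
(1) Take the two directions of each plane. For each plane that does not contain $z$, also take one fixed coordinate of the plane in which $z$ differs from it.

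(2) Choose the sets one at a time. If $M_j$ lies in the block $(z,z')$, choose $I_j$ outside the directions that part (1) excludes for $z$ and for $z'$.
Then add to $X$ two planes that cover the rows and the columns of $M_j^{I_j}$. At most $6(r+2k)$ directions are excluded at any step. $\Box$
\end{proof}

Call a sum of at most $2K^2m$ pairwise separated switches {\em short}. The next lemma says that short moves of weight zero determine $w$ up to a scalar,
even after some rows and columns are forbidden.

\begin{lemma}\label{span}
Let $1\leq r\leq18$ and let $u$ be short and of width at most $r$, possibly $u=0$. Let $G$ be a real function on cells. Suppose that $G(v)=0$ for every short
move $v$ that is separated from $u$, has width at most $4r+2$ and has $w(v)=0$. Then there is a number $\lambda$ such that $G(s)=\lambda w(s)$ for every switch
$s$ separated from $u$.
\end{lemma}

\begin{proof}
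Call a cell {\em available} if it is separated from $u$. Let $X$ be a union of $r$ planes that covers the core rows and columns of $u$. A core cell that avoids
$X$ is available.

Fix a spare row $i_0$ and a spare column $j_0$ not met by $u$. Adding constants to rows and columns does not change the value of $G$ on a switch, so we may assume
that $G$ is zero on row $i_0$ and on column $j_0$. For any other available cell $(i,j)$ of weight zero, the move $[i,i_0;j,j_0]$ shows that $G(i,j)=0$.
In particular $G$ vanishes on all the available cells outside the core. Turning matchings into moves with unused spare rows and columns, we obtain the following.
\begin{enumerate}
\item[($*$)] If $M$ is a matching of at most $2K^2m$ available core cells, of width at most $4r+2$ and with $w(M)=0$, then $G(M)=0$.
\end{enumerate}

We now define a function $\hat G$ on all the core cells, available or not. Let $a$ be a core cell. By Lemma \ref{avoid} there are $I$ and $I'$ with $|I|=1$ and
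$|I'|=2$ such that $a^I$ and $a^{I'}$ avoid $X$. For every such choice $a^I\cup a^{I'}$ is a matching of weight zero, so $G(a^I)=-G(a^{I'})$ by ($*$).
Hence there is a number $\hat G(a)$ such that
\begin{equation}\label{hat}
G(a^I)=(-1)^{|I|}\hat G(a)\quad\text{whenever $|I|\in\{1,2\}$ and $a^I$ avoids $X$.}
\end{equation}
If $a$ is available, then ($*$) applied to $\{a\}\cup a^I$ with $|I|=1$ gives $\hat G(a)=G(a)$. So it is enough to prove that $\hat G=\lambda w$ on the core,
where $\lambda=\hat G(p_1)$. For this we verify that $\hat G$ satisfies all the homogeneous equations in (W1)--(W3) that concern core cells.

Let $M_1,M_2$ be matchings, each inside one block and possibly empty, with $w(M_1)=w(M_2)$. Choose $I_1,I_2$ by Lemma \ref{avoid} with $|I_1|=1$ and $|I_2|=2$.
By (\ref{copy}), statement ($*$) applies to $M_1^{I_1}\cup M_2^{I_2}$. Together with (\ref{hat}) it gives $\hat G(M_1)=\hat G(M_2)$. This covers (W1) and (W2).

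For (W3), fix a cell in a block $(z,z+d)$ and identify each of its translates with the grid point of its row. The translates that do not avoid $X$ form the set
$X'=X\cup(X-d)$, a union of $2r$ planes. We must show that $\hat G(L)=0$ for each line $L$. Consider two cases.

Case 1: $L$ is contained in none of the $2r$ planes. Then it meets each of them in at most one point. Replace every cell $a\in L\cap X'$ by a set $a^I$ with $|I|=2$.
Choose these sets to be pairwise separated and to avoid $X$ as well as two planes that cover the rows and columns of $L$. Lemma \ref{avoid} permits this, because
$6(r+2+4r)+2\leq554$. The result is a matching of available cells. It has weight $w(L)=0$, width at most $4r+2$, and at most $K+2rK^2\leq2K^2m$ cells.
The value of $G$ on it is $\hat G(L)$, which is therefore zero by ($*$).

Case 2: $L$ is contained in one of the planes. Take a point $z_0\in L$ and a direction $i$ that Lemma \ref{avoid}(1) does not exclude for $z_0$ and $X'$.
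The lines $L+ce_i$, $c\in\Z_K$, partition a plane. That plane is also a union of $K$ lines of direction $i$, all of which fall under Case 1. So $\hat G$ sums to zero on it.
For $c\neq0$ the line $L+ce_i$ contains the point $z_0+ce_i\notin X'$, so it too falls under Case 1. Subtracting these lines gives $\hat G(L)=0$. $\Box$
\end{proof}

\begin{lemma}\label{facet}
The function $\ell(\ell-1)$ defines a facet of $\B$.
\end{lemma}

\begin{proof}
Let $f$ be a quadratic function that vanishes wherever $\ell\in\{0,1\}$, and let $F$ be its bilinear form. We have to show that $f$ is a multiple of $\ell(\ell-1)$.

Let $u,v$ be separated short moves. By Lemma \ref{complete}, their negative cells extend to a permutation $\sigma$ all of whose cells have weight zero. Then (\ref{diff}) gives
\begin{equation}\label{zero}
F(u,v)=0\quad\text{if } w(u)=0\text{ and }w(v)\in\{0,1\}.
\end{equation}

Let $u$ be a short move of weight zero and width at most $18$. By (\ref{zero}), Lemma \ref{span} applies to $G=F(u,\cdot)$ with $r=18$. So $F(u,s)=\lambda w(s)$ for all
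switches $s$ separated from $u$. By Lemma \ref{avoid}, some matching $p_1^I$ with $|I|=2$ yields a short move $v$ of weight $1$ that is separated from $u$.
Hence $\lambda=F(u,v)=0$. Thus $F(u,s)=0$ for every switch $s$ separated from $u$.

Now fix any switch $s$. By the previous paragraph, Lemma \ref{span} applies with $s$ in the role of $u$, with $G=F(s,\cdot)$ and $r=4$. We obtain numbers $\lambda(s)$ such that
\[
F(s,s')=\lambda(s)w(s')=\lambda(s')w(s)\quad\text{for all separated switches }s,s'.
\]
So two separated switches of non-zero weight have the same ratio $\lambda(s)/w(s)$. If $w(a)\neq0$, then each of the $t$ sets $a^{\{i\}}$ contains a cell of non-zero weight.
These $t$ cells form a matching. Therefore, given any two switches, there is a switch of non-zero weight that is separated from both. It follows that the ratio is a constant, say $2c$.
Then $F(s,s')=2c\,w(s)w(s')$ for all separated switches, including those of weight zero.

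By Lemma \ref{affine}, the function $g=f-c\,\ell(\ell-1)$ is affine. Let $G$ be its linear part. Since $g$ vanishes wherever $\ell\in\{0,1\}$, Lemma \ref{complete} shows that
$G(v)=0$ for every short move $v$ of weight $0$ or $1$. Lemma \ref{span} with $u=0$ gives $G(s)=\lambda w(s)$ for all switches, and a move of weight $1$ gives $\lambda=0$.
So $g$ is invariant under transpositions. It vanishes at the identity, hence $g=0$. Finally $\ell(\ell-1)$ is not the zero function, because it has non-zero second differences. $\Box$
\end{proof}

\begin{theorem}\label{main1}
As $n\to\infty$, $\log\mathrm{ht}(n)=\frac12n^2\log n-O(n^2\log\log n)$. The largest size of a facet defined by an instance of (\ref{gen}) is $n^{(1+o(1))n^2}$.
\end{theorem}

\begin{proof}
The upper bounds are in Lemma \ref{up1}. For the lower bounds consider the facet of Lemma \ref{facet}. Some cell has weight $\pm W$, and by (W3) another translate of it has weight at least
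$W/K$ in absolute value. These cells give separated switches $s,s'$ with $|w(s)|=W$ and $|w(s')|\geq W/K$. By Lemma \ref{avoid} there are moves $v_1,v_2$ of weight $1$ that are separated
from each other and from $s$.

Every inequality that defines the facet corresponds to $c\,\ell(\ell-1)$ for some $c>0$. Suppose it is the instance of (\ref{gen}) with parameters $w'(i,j)$. Comparing second differences gives
$w'(v_1)w'(v_2)=c$ and $w'(s)w'(v_2)=c\,w(s)$. So $w'(s)=w(s)w'(v_1)$, where $w'(v_1)$ is a non-zero integer. Hence the height is at least $W/4$.

Suppose instead that it is any inequality with integer coefficients of absolute value at most $H$. Then $2c=F(v_1,v_2)$ is a positive integer, and $32H\geq|F(s,s')|\geq W^2/K$.
Both claims now follow from (\ref{W}). $\Box$
\end{proof}

\subsection{Previously Known Bounds}

The non-negativity constraints, the box inequalities of \cite{JK,K} and the facets of \cite{AM,AT} all have height $1$ and size $O(n^2)$. We know of no published facet of $\B$ of larger height.
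For general zero-one polytopes in dimension $d$, the results of Alon and V\~u \cite{AV} imply that the largest facet coefficient is $d^{(1/2+o(1))d}$, see the survey \cite{Z}. There one is free to choose the
vertices so as to suit the inequality. In our setting the polytope is prescribed, and in Theorem \ref{main1} the form of the inequality is prescribed too.

\section{Extent of the insufficiency of inequality (\ref{gen})}\label{insuf}

The last section of \cite{AM} argues that some facet of $\B$ is not an instance of (\ref{gen}). Independently of that argument, we will show that some facets need $\Theta(n^2)$ times as many bits
in their largest coefficient as the largest facets of Theorem \ref{main1}.

\begin{lemma}\label{up2}
For $n\geq4$, $\mathrm{sz}(n)\leq n^{n^4/2}$.
\end{lemma}

\begin{proof}
The monomials $x_ax_b$, taken over unordered pairs of separated cells, span the quadratic functions. Indeed $x_{ij}=\sum_{l\neq j}x_{ij}x_{kl}$ for $k\neq i$, and $1=\sum_jx_{ij}$. Choose a basis of
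$D\leq n^4/2$ such monomials. Evaluating it at the vertices of a facet gives a $0/1$ matrix of rank $D-1$ with at most $n^2$ ones in each row. The signed maximal minors of $D-1$ independent rows are, up to a
common sign, the coefficients of a defining inequality. By Hadamard's inequality they are at most $n^{D-1}$ in absolute value. $\Box$
\end{proof}

For the lower bound we will put fast growing weights on pairs of cells. The relations among these weights will have the form of vanishing sums over quadruples of sets. We will then construct a face of
$\B$ such that every inequality which is tight on that face inherits the same relations.

\subsection{Weights on Pairs of Cells}

The notation of Section \ref{height} is no longer in force. Let $n$ be sufficiently large, and let $c_0\geq1$ be the absolute constant that arises in the proof of Lemma \ref{face}. Let $q$ be the least odd
integer with $q\geq\log n$. Let $m=2^\nu$ be the largest power of two not exceeding $n/(\log n)^{c_0+3}$. Let $n_0$ be the largest multiple of $m$ with $qn_0\leq n-n/\log n$.
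Then $qn_0=(1-O(1/\log n))n$.

The core consists of $qn_0$ indices. Its cells fall into $n_0\times n_0$ blocks indexed by $(I,J)\in\Z_q^2$. Partition each block with $I\neq J$ into $n_0^2/m$ numbered strings.
As $q$ is odd, we can also index the blocks by $(\varphi,\psi)=(I+J,I-J)$. In these coordinates, a {\em frame} is a set of four blocks $\{\varphi,\varphi'\}\times\{\psi,\psi'\}$ with $\psi,\psi'\neq0$ and
$\varphi-\varphi'\neq\pm(\psi-\psi')$. The blocks of a frame have $I\neq J$ and are pairwise separated. There are $(1-O(1/q))q^4/4$ frames. Two blocks of a frame are {\em adjacent} if they agree in one of
the new coordinates, and {\em opposite} otherwise. An opposite pair determines its frame, and it is not an adjacent pair of any frame. Fix an order within each opposite pair.

A {\em bit} is a pair of indices $\{i,i+1\}$ outside the core, and its value is $x_{i,i+1}$. Different bits use different indices. We will use $O(m(\log n)^{c_0})$ bits. All the remaining indices are spare,
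so there are at least $q^2m\geq16m$ spare indices. For certain bits we call $(i,i+1)$ a {\em reference cell}. There are four reference cells $D_1,\dots,D_4$, and two more for each frame, called its {\em registers}.

A cell is {\em active} if it is a reference cell or lies in a block with $I\neq J$. A {\em pattern} is a set $p_\alpha$ or $h_\alpha$ in a string, or a single reference cell. We count reference cells as markers.
So every pattern contains exactly one marker.

Consider all the tuples (frame, $g$, $g'$, $\alpha$, $\alpha'$, $\epsilon$), where $g,g'$ are string numbers, $\alpha,\alpha'$ are large, and $\epsilon\in\{1,2\}$ selects one of the two opposite pairs of the frame.
List them lexicographically as $j=1,\dots,N$. The $j$-th tuple selects string $g$ in the first block of its opposite pair and string $g'$ in the second. In these two strings define the pairs of patterns
$\Pi_j=(p_\alpha,p_{\alpha'})$ and $\Theta_j=(h_\alpha,h_{\alpha'})$. Note that consecutive tuples of one frame use different opposite pairs.

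For a symmetric function $U$ on pairs of active cells write $U(T,T')=\sum_{a\in T,\,b\in T'}U(a,b)$. Define such a function by the following rules.
\begin{enumerate}
\item[(U1)] $U(a,b)=0$ unless $a,b$ lie in opposite blocks or are the two registers of a frame other than the last.
\item[(U2)] For strings in opposite blocks, $U(p_\alpha,p_{\alpha'})=0$ unless both $\alpha$ and $\alpha'$ are large.
\item[(U3)] $U(\Pi_1)=1$. If the tuples $j$ and $j+1$ have the same frame, then $U(\Pi_{j+1})=-U(\Theta_j)$.
\item[(U4)] If $j<N$ is the last tuple of a frame with registers $R,R'$, then $U(R,R')=-U(\Theta_j)$ and $U(\Pi_{j+1})=-U(R,R')$.
\end{enumerate}

Apply Observation \ref{basis} to each of the two strings of a tuple. It shows that these rules determine a unique integer function $U$. It also shows that the numbers $y_j=U(\Pi_j)$ satisfy the hypothesis of
Lemma \ref{grow} with $c_j=2^{|\alpha|+|\alpha'|-2}$. At most $2\nu^2m$ pairs $(\alpha,\alpha')$ have a member that is not large. Hence
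\[
\sum_{\alpha,\alpha'\text{ large}}(|\alpha|+|\alpha'|-3)\geq m^2(\nu-3)-4\nu^3m\geq m^2(\nu-4).
\]
Each frame has $2n_0^4/m^2$ pairs of strings in opposite blocks. Therefore
\begin{equation}\label{yN}
\log|y_N|\geq(1-O(1/q))\tfrac12q^4n_0^4(\nu-4)-2\nu=\tfrac12n^4\log n-O(n^4\log\log n).
\end{equation}
Note that $\Pi_N$ is a pair of single cells.

Call a pair of patterns {\em null} if they lie in adjacent blocks, or if one lies in a block and the other is a register, or if it is one of the pairs set to zero in (U2).
The following quadruples of patterns are called {\em admissible}:
\begin{enumerate}
\item[1.] the four patterns of $\Theta_j$ and $\Pi_{j+1}$, for $j$ as in (U3);
\item[2.] $R,R'$ together with the two patterns of $\Theta_j$, and $R,R'$ together with the two patterns of $\Pi_{j+1}$, for $j$ as in (U4);
\item[3.] any four of $T,T',D_1,D_2,D_3,D_4$, where $(T,T')$ is a null pair.
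\end{enumerate}
The patterns $T_1,\dots,T_4$ of an admissible quadruple are pairwise separated, no two lie in the same block, and
\begin{equation}\label{rel}
\sum_{1\leq i<k\leq4}U(T_i,T_k)=0 .
\end{equation}

\begin{lemma}\label{rigid}
If a symmetric real function $V$ on pairs of active cells satisfies (\ref{rel}) in place of $U$ for every admissible quadruple, then $V(\Pi_N)=y_NV(\Pi_1)$.
\end{lemma}

\begin{proof}
Take a null pair $(T,T')$. Regard the values of $V$ on the pairs among $T,T',D_1,\dots,D_4$ as edge weights of a complete graph on six vertices. Any four vertices span weight zero. Summing over all the quadruples
shows that the total weight is zero. Summing over the quadruples that miss a given vertex then shows that the edges at that vertex have total weight zero. Consequently the weight of any edge equals the weight spanned by the
other four vertices, which is zero.

So $V$ vanishes on all null pairs, and in particular it satisfies (U2). The quadruples of the first two kinds now give the homogeneous equations of (U3) and (U4) for $V$.
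By induction $V(\Pi_j)=y_jV(\Pi_1)$ for all $j$. $\Box$
\end{proof}

\subsection{A Face that Enforces the Relations}

Take sixteen more bits and arrange their values as a $4\times4$ matrix $e=(e_{kl})$. Say that $e$ is a {\em row} if one of its rows consists of ones and all its other entries are zero. Define a {\em column} similarly.
The following lemma uses a further set of bits, called {\em control bits}.

\begin{lemma}\label{face}
With at most $m(\log n)^{c_0}$ control bits, there is a face of $\B$ whose set of permutations $\Phi$ has the following properties.

(1) The set of active cells of any $\sigma\in\Phi$ is empty, or a pattern, or the union of an admissible quadruple.

(2) For each admissible quadruple $T_1,\dots,T_4$ there is a setting of the control bits for which the following holds. Suppose that $\sigma$ maps each bit to itself as a pair of indices and has this setting.
Suppose also that $e$ is a row or a column, and that the active cells of $\sigma$ form the union of exactly $e_{11}+\dots+e_{14}$ of the $T_i$. Then $\sigma\in\Phi$.
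\end{lemma}

\begin{proof}
A pattern has a name of $O(\log n)$ binary digits. The name specifies a reference cell, or else a block, a string number, a set $\alpha$ and one of the letters $p,h$. Whether four names form an admissible quadruple can be
decided in time polynomial in $\log n$. Indeed there are $O(q^4)$ frames, and finding the next large set means skipping at most $\nu^2$ sets. Membership of a label $\xi$ in a named pattern can be decided within the same time.

Hence there is a circuit of AND and NOT gates that reads four names, accepts exactly the admissible quadruples, and has the following further outputs. For each block $B$ with $I\neq J$ it outputs the string number of the named pattern in $B$,
in binary, and $m$ digits $o_{B,\xi}$ that indicate the labels of this pattern. These outputs are all zero if no named pattern lies in $B$. For each reference cell it outputs whether that cell is named.
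There are $O(q^2(m+\log n)+q^4)$ outputs, and each needs a number of gates polynomial in $\log n$. So the circuit has at most $m(\log n)^{c_0}$ inputs and gates, where $c_0$ is an absolute constant that does not depend on the choice of
$m\leq n_0\leq n$. Take one control bit for each input and each gate.

We impose the following conditions in turn. Each says that certain quadratic functions vanish, and these functions are non-negative on the permutations that satisfy the earlier conditions. So each step passes to a face of the previous face.

(a) Every bit is mapped to itself. This is the vanishing of some of the variables $x_a$.

(b) The control bits describe an accepting computation. For an AND gate with inputs $b_1,b_2$ and output $b_3$ we use the penalty $b_1b_2-2b_1b_3-2b_2b_3+3b_3$ of Rosenberg \cite{R}. It is non-negative on $\{0,1\}^3$ and
vanishes exactly when $b_3=b_1b_2$. NOT gates and acceptance are affine equations, and for them we use squares.

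(c) Every active cell of the permutation belongs to a named pattern. For a cell $a$ with label $\xi$ in a block $B$ we use $x_a(1-o_{B,\xi})$. For each output digit $o$ of the string number of $B$ we also use $x_ao$ or $x_a(1-o)$,
according as that digit is $0$ or $1$ for the string of $a$. For a reference cell $a$ with output $o$ we use $x_a(1-o)$.

(d) $x_a(1-x_{a'})=0$ for every cell $a$ of a string with marker $a'$.

(e) For each block $B$ with $I\neq J$,
\[
\Big(\sum_\xi o_{B,\xi}\Big)\Big(\sum_{\text{markers }a\in B}x_a\Big)-\sum_{a\in B}x_a=0 .
\]
By (c) and (d) the left side is non-negative. It vanishes exactly when the named pattern of $B$, if there is one, is entirely present or entirely absent.

(f) $e_{kl}+e_{k'l'}=e_{kl'}+e_{k'l}$ for all $k,k',l,l'$, and $\sum_{kl}e_{kl}=4$, and $\sum_{\text{markers }a}x_a=e_{11}+\dots+e_{14}$. These are affine equations, so again we use squares.

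The first equations in (f) say that $e_{kl}$ is a function of $k$ plus a function of $l$. Since $e$ takes at most two values, one of these functions is constant. So the first two conditions in (f) hold exactly when $e$ is a row or a column.
The number of markers present is then $0$, $1$ or $4$. Both properties follow, with the computation of the circuit on the given quadruple as the setting in (2). $\Box$
\end{proof}

\begin{lemma}\label{transfer}
There is a linear map $f\mapsto V_f$, from quadratic functions on $S_n$ to symmetric functions on pairs of active cells, with the following properties.

(1) If $f$ vanishes on $\Phi$, then $V_f$ satisfies (\ref{rel}) for every admissible quadruple.

(2) If $f$ has an expression (\ref{quad}) with integer coefficients of absolute value at most $H$, then the values of $12V_f$ are integers of absolute value $O(H)$, with an absolute implied constant.

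(3) Let $Q=\sum U(a,b)x_ax_b$, summed over the unordered pairs of active cells. Then $V_Q(\Pi_1)=1$.
\end{lemma}

\begin{proof}
Reserve a spare index $\iota(B,\xi)$ for each block $B$ and each label $\xi$. For an active cell $a=(i,j)$ with label $\xi$ in $B$, put $s_a=[i,\iota;j,\iota]$, where $\iota=\iota(B,\xi)$. For a reference cell $a$, let $s_a$ be the
switch that changes its bit from $0$ to $1$. Let $s^{kl}$ be the switch that does the same for $e_{kl}$. Put
\[
v=\sum_ls^{1l}-\frac14\sum_{k,l}s^{kl},\qquad
\kappa=\sum_k\sum_{l<l'}F(s^{kl},s^{kl'})-\sum_l\sum_{k<k'}F(s^{kl},s^{k'l}).
\]
Let $\mu_a$ be $1$ if $a$ is a marker and $0$ otherwise. When $s_a$ and $s_b$ are separated, define
\[
V_f(a,b)=F(s_a,s_b)+\frac{\mu_bF(s_a,v)+\mu_aF(s_b,v)}{3}+\frac{\mu_a\mu_b\,\kappa}{6}.
\]
Otherwise put $V_f(a,b)=0$. This is a combination of a bounded number of values of $F$ on separated switches, with bounded coefficients in $\frac1{12}\Z$. So the map is well defined and linear, and (2) holds.
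The only active cell in the support of $s_a$ is $a$, and there is none in the support of $s^{kl}$. Hence $V_Q(a,b)=U(a,b)$ when $s_a,s_b$ are separated, which gives (3).

For (1), let $T_1,\dots,T_4$ be admissible and put $u_i=\sum_{a\in T_i}s_a$. The switches in these sums and the $s^{kl}$ are pairwise separated. Apply Lemma \ref{complete} to the core and spare indices.
We get a permutation $\sigma$ that contains the negative cells of all these switches, contains no active cell, and has the control setting of Lemma \ref{face}(2). The function
\[
\phi(z,e)=f\Big(\sigma+\sum_iz_iu_i+\sum_{k,l}e_{kl}s^{kl}\Big),\qquad z\in\{0,1\}^4,\ e\in\{0,1\}^{4\times4},
\]
is a multilinear polynomial of degree at most two. By (\ref{diff}) its quadratic coefficients are the corresponding values of $F$.

By Lemma \ref{face}(2), $\phi$ vanishes at the following twenty points. In four of them $e$ is a row, with $z=(1,1,1,1)$ for the first row and $z=0$ for the other rows. Give these points weight $1$.
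In the other sixteen $e$ is a column and $z$ is a unit vector. Give these points weight $-1/4$. Take the weighted sum of $\phi$. The monomials $1$, $z_i$ and $e_{kl}$ sum to zero. Each $z_iz_k$ sums to $1$.
The monomial $z_ie_{kl}$ sums to $3/4$ if $k=1$ and to $-1/4$ otherwise. A product of two entries of $e$ sums to $1$ if they share a row, to $-1$ if they share a column, and to $0$ otherwise. Therefore
\[
\sum_{i<k}F(u_i,u_k)+\sum_iF(u_i,v)+\kappa=0 .
\]
Since each pattern has exactly one marker, the left side equals $\sum_{i<k}V_f(T_i,T_k)$. $\Box$
\end{proof}

\begin{theorem}\label{main2}
As $n\to\infty$, $\log\mathrm{sz}(n)=\frac12n^4\log n-O(n^4\log\log n)$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{up2}. For the lower bound, note that $U$ is zero on pairs of cells from one block. So by Lemma \ref{face}(1) and (\ref{rel}), the function $Q$ vanishes on $\Phi$.
Since $\Phi$ is the vertex set of a face, some non-negative quadratic function $g$ vanishes exactly on $\Phi$. For all sufficiently large $\Lambda$ the function $f_0=Q+\Lambda g$ is non-negative on $S_n$,
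and $V_{f_0}(\Pi_1)=1+\Lambda V_g(\Pi_1)\neq0$.

By Farkas' lemma, $f_0$ is a combination, with positive coefficients, of quadratic functions that define facets. Each of them vanishes on $\Phi$ because $f_0$ does. By linearity one of them, say $f$, has $V_f(\Pi_1)\neq0$.
Consider any inequality for this facet with integer coefficients of absolute value at most $H$. As a function on $S_n$ it is a positive multiple of $f$, so we may assume that it equals $f$.
Lemma \ref{transfer}(2) gives $|12V_f(\Pi_1)|\geq1$. It also gives $|12V_f(\Pi_N)|=O(H)$, since $\Pi_N$ is a pair of single cells. By Lemmas \ref{transfer}(1) and \ref{rigid}, $V_f(\Pi_N)=y_NV_f(\Pi_1)$.
Hence $H=\Omega(|y_N|)$, and (\ref{yN}) completes the proof. $\Box$
\end{proof}

\begin{corollary}
For every $\varepsilon>0$ and all sufficiently large $n$, $\B$ has a facet of size at least $n^{(1/2-\varepsilon)n^4}$, whereas every facet defined by an instance of (\ref{gen}) has size at most $4n^{n^2}$.
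\end{corollary}

\appendix

\section{Proof of Lemma \ref{affine}}\label{app-affine}

\begin{proof}
For a switch $s=[i,k;j,l]$ put $\Delta(i,k;j,l)=f(\sigma+s)-f(\sigma)$, where $\sigma$ contains the negative cells of $s$. Any two such permutations are connected by switches separated from $s$. So by (\ref{diff})
the value does not depend on $\sigma$. Put $\Delta=0$ when $i=k$ or $j=l$. The function $\Delta$ changes sign when $i,k$ are exchanged, and also when $j,l$ are exchanged.

Fix distinct columns $j,l,r$. For distinct rows $i,k,p$, match the other rows to the other columns in some way. Let $\theta(i,k,p)$ be the signed sum of $f$ over the six ways of completing this to a permutation,
where $(i,k,p)\mapsto(j,l,r)$ has sign $+$. Grouping the terms by the image of $p$ gives
\[
\theta(i,k,p)=\Delta(i,k;j,l)+\Delta(i,k;l,r)+\Delta(i,k;r,j).
\]
Thus $\theta$ depends neither on $p$ nor on the matching of the other rows. It is alternating in $i,k,p$, so it is unchanged when any one argument is replaced by a new row. Using a fourth row $o$ we get
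$\theta(i,k,p)=\theta(o,k,p)=\theta(o,i,p)=\theta(k,i,p)=-\theta(i,k,p)$. Hence $\theta=0$.

It follows that $\Delta(i,k;j,l)=\Delta(i,k;j,n)-\Delta(i,k;l,n)$. By symmetry the analogous identity holds for the rows. With $G(i,j)=\Delta(i,n;j,n)$ we obtain $\Delta(i,k;j,l)=G([i,k;j,l])$.
So $f-\sum G(a)x_a$ is invariant under transpositions and is therefore constant. $\Box$
\end{proof}

\section{Proof of Lemma \ref{complete}}\label{app-complete}

\begin{proof}
Add the cell $(i,i)$ for every core index $i$ whose row and column are both unused. If a core row is still unused, then the column with the same index belongs to the given matching. So at most $r$ core rows remain,
and likewise at most $r$ core columns. At least $r$ spare rows and $r$ spare columns are unused. Match the remaining core rows to spare columns and the remaining core columns to spare rows.
The rows and columns that are left are all spare and are equal in number, so they can be matched arbitrarily. $\Box$
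\end{proof}

\end{document}
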